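# Sharp Ridge Complexity of Planar Layer Junctions at Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated Cauchy ridge atoms approximate separated straight layers, on local patches, with a number of terms that does not depend on the layer thickness $\delta$. We determine the cost on the whole domain when straight layers meet in the plane. The error is measured in the maximum norm, the tolerance $\eta$ is fixed, and $\delta\to0$.

For an interior junction obtained by smoothing a piecewise continuous function of the polar angle, the least number of ridge functions is
$$\Big(\pi^{-2}\sum_\ell(|\kappa_\ell|/\eta-1)_++o(1)\Big)\log^2(1/\delta),$$
where $\kappa_\ell$ measures how the jump across the $\ell$th line changes at the junction. For an explicit convection–diffusion solution in which an interior layer meets an outflow layer, the least number has order $\eta^{-1}\log(1/\delta)$ when $\eta\le1/4$.

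Both lower bounds allow arbitrary directions and arbitrary locally bounded Borel profiles. Both upper bounds use integrated Cauchy atoms and also control the scaled gradient and curvature. At interior junctions, no such activation improves on the leading constant attained by these atoms.

## 1 Introduction

Steady transport with weak diffusion is modelled by
$$-\varepsilon\Delta u+\boldsymbol b\cdot\nabla u=0,\qquad 0<\varepsilon\ll1. \tag{1}$$
Solutions have layers of thickness $\varepsilon$ at outflow boundaries, and layers of thickness $\sqrt\varepsilon$ along streamlines that carry a jump in the data. One would like a trial space whose size need not grow as these thicknesses decrease.

Guo, Li and Xia [1] proposed sums of *integrated Cauchy atoms*
$$A\arctan\frac{\omega\cdot x-c}{\rho}+\frac B2\log\big((\omega\cdot x-c)^2+\rho^2\big),\qquad |\omega|=1,\quad\rho>0. \tag{2}$$
Their Theorem 4 concerns a fixed number of separated straight layers with analytic profiles. It gives accuracy $\eta$ on the local layer patches with $O(\log(1/\eta))$ atoms, independently of the thicknesses.

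Layers need not be separated. The functions
$$\operatorname{erf}\frac{x_1}{\sqrt{2\varepsilon}}\,\operatorname{erf}\frac{x_2}{\sqrt{2\varepsilon}}
\qquad\text{and}\qquad
\big(1-e^{-(1-x_1)/\varepsilon}\big)\operatorname{erf}\frac{x_2}{\sqrt{2\varepsilon}} \tag{3}$$
solve (1) with $\boldsymbol b=-x$ and $\boldsymbol b=(1,-x_2)$, respectively. In the first, two interior layers cross. In the second, an interior layer enters an outflow layer. We ask how many atoms such junctions require, and whether another activation could do better.

Thickness-uniform network bounds for one-dimensional layers can be found in [2]. For junctions, the closest earlier results are qualitative. Brightwell, Kenyon and Paugam-Moisy [3] characterize the planar junctions that one hidden layer of threshold units can classify exactly. Van Nuland [4] shows that a smoothed AND function has positive uniform distance, on the whole plane, from all one-hidden-layer sigmoidal networks. Kumar [5] studies products of sigmoids through their Radon-domain norm. The sharp lower bounds for arbitrary ridge functions in [6, 7] concern the worst case over a Sobolev ball. None of these results gives the number of terms needed for a junction of prescribed thickness.

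Our main result is an asymptotic formula for this number. For the first function in (3) on the unit disc, with $\delta=\sqrt\varepsilon$ and fixed $0<\eta<1$, it reads
$$\Big(\frac2{\pi^2}\,\frac{1-\eta}{\eta}+o(1)\Big)\log^2\frac1\delta .$$
The same formula holds for arbitrary ridge functions in the maximum norm and for the atoms (2) in the value–gradient–curvature norm of [1].

The paper makes three contributions.

- **An exact constant for interior junctions.** Theorem 3 covers every smoothed piecewise continuous function of the polar angle. The constant depends only on the jumps and the tolerance. It does not depend on the angles between the lines or on the smoothing kernel.
- **The sharp order for an outflow junction.** Theorem 4 shows that the second function in (3) costs $\Theta(\eta^{-1}\log(1/\varepsilon))$ terms for $\eta\le1/4$ and $\varepsilon$ small in terms of $\eta$. In the maximum norm, the cost is unbounded exactly when $\eta<1/2$.
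- **A dual inequality for unrestricted directions.** Proposition 1 turns a suitable test function into an annihilator of $M$ ridge functions at a bounded cost per direction, however the directions cluster. At interior junctions this cost is asymptotically optimal.

Several ingredients are classical. Products of difference operators annihilate ridge sums [8]. Eldan and Shamir [9] obtain lower bounds from the concentration of their Fourier transforms near lines. Truncated Hilbert kernels are familiar test objects from triangular truncation [10], and logarithmic plane waves are treated by John [11]. The difficulty here is that a product of $M$ differences can have mass $2^M$. We control it by assigning step lengths along a binary tree and randomizing each step over many scales.

Section 2 defines the junctions and their complexity. Section 3 proves the lower bounds, Section 4 gives the matching constructions, and Section 5 records the limitations.

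## 2 Layer Junctions and Ridge Trial Spaces

### 2.1 Trial classes and complexity

Let $\mathcal R_M$ consist of the functions $c+\sum_{j=1}^Mg_j(\omega_j\cdot x)$ on $\mathbb R^2$, where $|\omega_j|=1$ and the $g_j$ are locally bounded Borel functions. No bound on their size is imposed. Let $\mathcal V_M^{\rm IC}\subset\mathcal R_M$ consist of the sums of a constant and $M$ atoms (2).

Both classes are invariant under invertible affine maps, so we work in stretched coordinates. Throughout, $R=1/\delta$, $L=\log R$, and $\mathbb D_R=\{|x|\le R\}$. Put
$$\|v\|_{C^2(\Omega)}=\sup_\Omega|v|+\sup_\Omega|\nabla v|+\sup_\Omega|D^2v|.$$
For a stretched target $U$ on a stretched domain $\Omega_R$, define
$$N(\eta,R)=\min\Big\{M:\ \sup_{\Omega_R}|U-g|\le\eta\ \text{ for some }g\in\mathcal R_M\Big\},$$
$$N^{\rm IC}(\eta,R)=\min\Big\{M:\ \|U-g\|_{C^2(\Omega_R)}\le\eta\ \text{ for some }g\in\mathcal V^{\rm IC}_M\Big\}.$$
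Then $N\le N^{\rm IC}$. All limits are taken as $R\to\infty$, with $U$ and $\eta$ fixed.

### 2.2 Interior and outflow junctions

**Interior junctions.** Let $f$ be real, $2\pi$-periodic, and continuous except for finitely many jumps per period. Let $K\in W^{2,1}(\mathbb R^2)$ be real, with integral one. Set
$$F(r\cos\phi,r\sin\phi)=f(\phi),\qquad U=F*K,\qquad \Omega_R=\mathbb D_R. \tag{4}$$
The physical target is $U(x/\delta)$ on the unit disc. In physical variables the $C^2$ norm becomes $\|e\|_\infty+\delta\|\nabla e\|_\infty+\delta^2\|D^2e\|_\infty$, as in [1].

If $K$ is the standard Gaussian, then $U(x/\sqrt\varepsilon)=e^{\varepsilon\Delta/2}F$. Differentiating in $\varepsilon$ shows that this function solves (1) with $\boldsymbol b=-x$.

Choose distinct $\phi_\ell\in[0,\pi)$ so that all jumps occur at the angles $\phi_\ell$ and $\phi_\ell+\pi$. With $[f](\phi)=f(\phi+)-f(\phi-)$, put
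$$\kappa_\ell=\tfrac14\big([f](\phi_\ell)+[f](\phi_\ell+\pi)\big),\qquad
a_\ell=\tfrac14\big([f](\phi_\ell)-[f](\phi_\ell+\pi)\big).$$
The normal and tangential coordinates of the $\ell$th line are
$$s_\ell=x\cdot(-\sin\phi_\ell,\cos\phi_\ell),\qquad t_\ell=x\cdot(\cos\phi_\ell,\sin\phi_\ell).$$
Across this line, $F$ has the same jumps as $a_\ell\operatorname{sgn}s_\ell+\kappa_\ell\operatorname{sgn}(s_\ell t_\ell)$. Thus $\kappa_\ell=0$ means that the layer passes through the junction with unchanged strength.

**The outflow junction.** Consider the second function in (3) on $[0,1]\times[-1,1]$. With $\delta=\sqrt\varepsilon$, $s=(1-x_1)/\varepsilon$ and $t=x_2/\sqrt\varepsilon$, it becomes
$$U(s,t)=(1-e^{-s})V(t),\qquad V(t)=\operatorname{erf}(t/\sqrt2),\qquad\Omega_R=[0,R^2]\times[-R,R]. \tag{5}$$

**Fourier notation.** We write $\hat\nu(\xi)=\int e^{-ix\cdot\xi}\,d\nu(x)$, and $\|\nu\|$ for the total variation norm of a measure. On the line, set $\|\hat\nu\|_A=\|\nu\|$. This norm is invariant under dilations and satisfies $\|m\|_A\le C\|m\|_{W^{1,2}}$. The variation of a function is denoted by $\operatorname{Var}$.

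## 3 Lower Bounds for Arbitrary Ridge Functions

In this section
$$\alpha=L^{-1/4},\qquad T=L^{1/2},\qquad H=L^{3/4},\qquad 2\le M\le L^3.$$
A quantity is *tiny* if it is $O(L^{-n})$ for every $n$, uniformly in $M$ and in all directions involved.

### 3.1 Annihilating measures

The construction has two versions. The *two-sided* version uses $z(\zeta)=\zeta^2$ and the disc $\mathbb D_R$. The *one-sided* version uses $z(\zeta)=i\zeta$ and the half-disc $\mathbb D_R\cap\{s\ge0\}$. In either version, a *filter* is a function
$$h(r)=\prod_{k=1}^n\Big(1+\frac1{z(c_kr)}\Big)^{-\alpha},\qquad 0\le n\le3\log_2L,\quad c_k\in\mathbb R\setminus\{0\}.$$
Each factor has modulus at most one, and logarithmic differentiation gives
$$|h|\le1,\qquad |rh'(r)|\le2\alpha n=o(1). \tag{6}$$

**Lemma 1 (Step distribution).** *There is a probability density $p$ supported in $[-e^T,e^T]$, and in $[0,e^T]$ in the one-sided version, such that $\operatorname{Var}p\le3$ and $\|1-\hat p-(1+1/z)^{-\alpha}\|_A$ is tiny.*

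*Proof.* Let $\beta$ be a random variable with density $\pi^{-1}\sin(\pi\alpha)\,x^{\alpha-1}(1-x)^{-\alpha}$ on $(0,1)$. Euler's integral gives
$$1-(1+1/z)^{-\alpha}=\mathbb E\,\frac{\beta}{\beta+z}.$$
For $z=\zeta^2$ this is the Fourier transform of $\mathbb E\,\frac12\sqrt\beta\,e^{-\sqrt\beta|y|}$. For $z=i\zeta$ it is that of $\mathbb E\,\beta e^{-\beta y}1_{y>0}$.

Both are unimodal probability densities bounded by one. Their mass outside $[-e^T,e^T]$ is at most
$$\mathbb P(\beta<e^{-T/2})+\exp(-e^{T/2})\le Ce^{-\alpha T/2},$$
which is tiny. Restrict to this interval and normalize. ∎

Fix pairwise nonparallel unit vectors $\omega_1,\dots,\omega_M$ and unit vectors $v_j\perp\omega_j$. In the one-sided version, choose each $v_j$ with nonnegative $s$-component.

Cut the circle of unoriented directions at its largest gap, and number the directions in order. They then lie in an angular interval of length at most $\pi-\pi/M$. The sine rule gives
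$$v_a=b_1v_i+b_2v_j,\qquad |b_1|,|b_2|\le M,\qquad\text{whenever }i<a<j. \tag{7}$$

Arrange the indices in a binary tree by placing a median at the root and repeating on each side. The tree has $d\le1+\log_2M$ levels. Let $d_j\in\{1,\dots,d\}$ be the level of $j$, and let $\mathcal A_j$ be its set of strict ancestors. Put
$$\lambda_j=R\,e^{-2T(d+1-d_j)}.$$
For large $L$ we have $Re^{-H/4}\le\lambda_j\le Re^{-2T}$.

Let $\sigma_j$ be the image of $p(y)\,dy$ under $y\mapsto\lambda_jyv_j$. These probability measures have two properties:

- **(S1)** Translation by $yv_j$ changes $\sigma_j$ by at most $3|y|/\lambda_j$ in norm.
- **(S2)** If $a\in\mathcal A_j$, then $\sigma_a$ is supported in $\{|x|\le e^{-T}\lambda_j\}$.

We write convolution of measures as a product, with unit $\mathbf 1$. For a set $\mathcal B$ of indices, let $\Pi_{\mathcal B}=\prod_{j\in\mathcal B}(\mathbf 1-\sigma_j)$. Let $\Pi$ be the product over all indices.

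**Lemma 2 (Tree expansion).** *For large $L$ we have $\|\Pi\|\le3M^2$, and*
$$\Big\|\Pi-\mathbf 1+\sum_{j=1}^M\sigma_j\Pi_{\mathcal A_j}\Big\|\quad\text{is tiny.}$$

*Proof.* Suppose that $i$ and $j$ lie in opposite subtrees below $a$. By (7) and (S2), each point in the support of $\sigma_a$ has the form $y_1v_i+y_2v_j$ with $|y_1|\le Me^{-T}\lambda_i$ and $|y_2|\le Me^{-T}\lambda_j$. Hence (S1) gives
$$\|(\mathbf 1-\sigma_a)\sigma_i\sigma_j\|\le6Me^{-T}. \tag{8}$$

For a connected or empty set $\mathcal B$ of vertices, put
$$S_{\mathcal B}=\mathbf 1-\sum_{j\in\mathcal B}\sigma_j\Pi_{\mathcal B\cap\mathcal A_j}.$$
Then $\|S_{\mathcal B}\|\le1+M2^{d-1}\le2M^2$. Set $\epsilon_0=54M^7e^{-T}$, and note that $5^d\epsilon_0$ is tiny. We prove by induction on $|\mathcal B|$ that
$$\|\Pi_{\mathcal B}-S_{\mathcal B}\|\le5^k\epsilon_0\quad\text{if $\mathcal B$ occupies $k$ levels.}$$
This bound also gives $\|\Pi_{\mathcal B}\|\le3M^2$. The empty case is trivial.

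Let $a$ be the top vertex of $\mathcal B$, and let $\mathcal B',\mathcal B''$ be the parts of $\mathcal B$ in its two subtrees. Then
$$S_{\mathcal B}=(\mathbf 1-\sigma_a)(S_{\mathcal B'}+S_{\mathcal B''}-\mathbf 1),$$
$$\Pi_{\mathcal B}=(\mathbf 1-\sigma_a)(\Pi_{\mathcal B'}+\Pi_{\mathcal B''}-\mathbf 1)+(\mathbf 1-\sigma_a)(\mathbf 1-\Pi_{\mathcal B'})(\mathbf 1-\Pi_{\mathcal B''}).$$
List $\mathcal B'$ by increasing level. Telescoping gives $\mathbf 1-\Pi_{\mathcal B'}=\sum_{i\in\mathcal B'}\sigma_i\Pi_{\mathcal B'_i}$, where $\mathcal B'_i$ consists of the vertices listed before $i$ and is connected or empty. The same holds for $\mathcal B''$.

By induction and (8), the last term in the formula for $\Pi_{\mathcal B}$ has norm at most $M^2(3M^2)^2\cdot6Me^{-T}=\epsilon_0$. Therefore
$$\|\Pi_{\mathcal B}-S_{\mathcal B}\|\le4\cdot5^{k-1}\epsilon_0+\epsilon_0\le5^k\epsilon_0.\qquad∎$$

**Proposition 1 (Dual inequality).** *Let $U$ be a fixed bounded continuous function on $\mathbb R^2$. Let $\mu,J\in L^1(\mathbb R^2;\mathbb C)$, depending on $R$, satisfy*
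$$\int U(x+y)\mu(x)\,dx=\int e^{-iy\cdot\xi}J(\xi)\,d\xi\qquad(y\in\mathbb R^2).$$
*In the one-sided version, assume that $\mu$ is supported in $\{s\ge0\}$. Assume also:*

1. *$\|\mu\|_1\le L^3$, $\|J\|_1\le L^3$, and $\int|x||\mu|\le L^3Re^{-H}$.*
2. *The integral of $|J|$ over a strip of half-width $w=e^{H/2}/R$ is tiny, uniformly in the strip.*
3. *$\|r\mapsto\hat\mu(r\omega)h(r)\|_A\le\Lambda$ for every unit vector $\omega$ and every filter $h$.*

*If some $g\in\mathcal R_M$ satisfies $|U-g|\le\eta$ on the disc, respectively the half-disc, then*
$$\Big|\int J\Big|\le\eta\big(\|\mu\|_1+M\Lambda\big)+o(1).$$

*Proof.* Merge parallel terms of $g$ and add zero terms, so that there are exactly $M$ nonparallel directions. Construct $\Pi$ for these directions.

*Annihilation.* Let $\mu'$ be the restriction of $\mu$ to $\mathbb D_{R/2}$. By assumption 1, $\|\mu-\mu'\|$ is tiny. Since $MRe^{-T}\le R/2$, the measure $\mu'\Pi$ is supported in the disc, respectively the half-disc. It annihilates $g$, because the factor $\mathbf 1-\sigma_j$ annihilates functions of $\omega_j\cdot x$. Using $\|\Pi\|\le3M^2$, we obtain
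$$\Big|\int U\,d(\mu\Pi)\Big|\le\eta\|\mu\Pi\|+o(1). \tag{9}$$

*Mass.* Fix $j$ and put $\nu=\mu\Pi_{\mathcal A_j}$. By assumption 1 and (S2),
$$\lambda_j^{-1}\int|x|\,d|\nu|\le2^dL^3\big(e^{-3H/4}+de^{-T}\big),$$
which is tiny. By (S1), projecting $\nu$ orthogonally onto $\mathbb R\omega_j$ therefore changes $\sigma_j\nu$ by a tiny amount. The projected measure has the one-dimensional Fourier transform
$$\hat\mu(r\omega_j)\prod_{a\in\mathcal A_j}\big(1-\hat p(c_ar)\big),\qquad c_a=\lambda_a\,v_a\cdot\omega_j\ne0.$$
By Lemma 1, the product differs in $A$-norm from a filter by at most $d2^d$ times a tiny quantity. So $\|\sigma_j\nu\|$ is at most $\Lambda$ plus a tiny quantity. Lemma 2 now gives $\|\mu\Pi\|\le\|\mu\|_1+M\Lambda+o(1)$.

*Correlation.* The integral in (9) equals $\int\hat\Pi J$. By Lemma 1, $|1-\hat\sigma_j|$ exceeds one by at most a tiny amount, so $|\hat\Pi|\le2$. Outside the $M$ strips $|v_j\cdot\xi|\le w$,
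$$|\hat\sigma_j(\xi)|\le\frac3{\lambda_j|v_j\cdot\xi|}\le3e^{-H/4},$$
so $\hat\Pi-1$ is tiny there. Assumptions 1 and 2 give $\int\hat\Pi J=\int J+o(1)$. ∎

### 3.2 Interior junctions

Fix a smooth probability density $E_1$ supported in $[0,1]$, and put $E(u)=T^{-1}E_1(u/T)$. Define
$$\hat\psi(\zeta)=\operatorname{sgn}\zeta\;E(\log|\zeta|),\qquad\psi_v(y)=e^v\psi(e^vy).$$
Integrals of $\psi_v$ over intervals of $v$ are truncated Hilbert kernels.

**Lemma 3 (Fourier norm estimates).** *For $G\in C_c^2(\mathbb R)$,*
$$\|G(\log|\cdot|)\|_A\le\|G'\|_1+\|G''\|_1. \tag{10}$$
*Moreover, $\|\psi\|_1\le2/\pi+O(1/T)$ and $\int|y||\psi(y)|\,dy\le C$.*

*Proof.* We use the representation behind Pólya's criterion. For $m=G(\log|\cdot|)$,
$$m(\zeta)=\int_0^\infty(1-|\zeta|/r)_+\,r\,m''(r)\,dr.$$
Each triangle function has $A$-norm one, and $\int_0^\infty r|m''|\,dr=\|G''-G'\|_1$. This proves (10). Applying it to $\hat\psi'$, for which $G(u)=e^{-u}E'(u)$, gives the moment bound.

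Let $E_0(u)=\exp(u-e^u)$, a probability density with finite first moment. The function $\operatorname{sgn}\zeta\,E_0(\log|\zeta|)=\zeta e^{-|\zeta|}$ has $A$-norm $\operatorname{Var}\frac1{\pi(1+y^2)}=2/\pi$. By averaging over dilations, $\operatorname{sgn}\zeta\,(E*E_0)(\log|\zeta|)$ has $A$-norm at most $2/\pi$.

The remainder $G=E-E*E_0$ satisfies $\|G\|_1+\|G''\|_1=O(1/T)$ and $G=(G-G'')*\frac12e^{-|\cdot|}$. The function $\operatorname{sgn}\zeta\,\min(|\zeta|,|\zeta|^{-1})$ lies in $W^{1,2}$. Hence $\operatorname{sgn}\zeta\,G(\log|\zeta|)$ has $A$-norm $O(1/T)$. ∎

**Theorem 1 (Lower bound at an interior junction).** *For the junction (4) and every fixed $\eta>0$,*
$$N(\eta,R)\ge\frac{L^2}{\pi^2}\sum_\ell\Big(\frac{|\kappa_\ell|}\eta-1\Big)_+-o(L^2).$$

*Proof.* We may assume that some $|\kappa_\ell|>\eta$, and we need only consider $2\le M\le L^3$.

*The target.* Put $Z_\ell=\frac2\pi\arctan(t_\ell/s_\ell)$. Almost everywhere,
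$$F=F_0+\sum_\ell(a_\ell\operatorname{sgn}s_\ell+\kappa_\ell Z_\ell),$$
where $F_0$ is a continuous function of the angle. We may take $F_0$ smooth: uniform approximation increases $\eta$ by an arbitrarily small amount, and the claimed constant is continuous in $\eta$. Away from the origin, $\hat F_0$ is then smooth and homogeneous of degree $-2$.

Let $(\xi_1,\xi_2)$ be dual to $(s_\ell,t_\ell)$. The transform of $\operatorname{sgn}s_\ell$ is supported on $\xi_2=0$. From $\partial_{t_\ell}Z_\ell=\frac2\pi s_\ell/|x|^2$ we obtain
$$\hat Z_\ell(\xi)=-\frac{4\xi_1}{\xi_2|\xi|^2}\qquad(\xi_2\ne0). \tag{11}$$

*The test function.* The triangle
$$S=\{(u_1,u_2):\ -L+H\le u_2\le u_1-H,\ \ u_1\le-H\}$$
has area $(\frac12+o(1))L^2$. Define
$$\mu_\ell=\int_S\psi_{u_1}(s_\ell)\,\psi_{u_2}(t_\ell)\,du_1du_2,\qquad
\mu=-\sum_{|\kappa_\ell|>\eta}\operatorname{sgn}(\kappa_\ell)\,\mu_\ell.$$
Lemma 3 gives
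$$\|\mu_\ell\|_1\le\Big(\frac2{\pi^2}+o(1)\Big)L^2,\qquad\int|x||\mu_\ell|\le CL^2Re^{-H}. \tag{12}$$
The function $\hat\mu_\ell$ has the sign of $\xi_1\xi_2$ and modulus at most one. It is supported where
$$e^H/R\le|\xi_2|\le e^{T-H}|\xi_1|,\qquad|\xi_1|\le e^{T-H}.$$
These supports lie in disjoint narrow double cones about the normals, and $\hat K=1+o(1)$ on them.

By (11), $\hat U=-(4\kappa_\ell+o(1))/(\xi_1\xi_2)$ on the support of $\hat\mu_\ell$. Take $J(\xi)=(2\pi)^{-2}\hat\mu(\xi)\hat U(-\xi)$. Since $\int|\hat\mu_\ell|/|\xi_1\xi_2|=4|S|$,
$$\int J=\frac{2L^2}{\pi^2}\sum_{|\kappa_\ell|>\eta}|\kappa_\ell|+o(L^2), \tag{13}$$
and $\|J\|_1=O(L^2)$. Thus assumption 1 of Proposition 1 holds.

A strip of half-width $w$ has sections of length at most $3w$ in one of the two coordinate directions. The integral of $|J|$ over it is therefore at most $CLwRe^{-H}=CLe^{-H/2}$. This is assumption 2.

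*Restriction to a line.* A line through the origin meets at most one of the supports. On it, $\hat\mu(r\omega)$ is zero or equals $\pm G(\log|r|)$, where
$$G(u)=\iint1_S(u+b_1-y_1,\,u+b_2-y_2)\,E(y_1)E(y_2)\,dy$$
for some constants $b_1,b_2$. Since $S$ is convex, $G$ is an average of indicators of intervals, and $\|G'\|_1\le2$. Moving one derivative onto $E(y_1)E(y_2)$ gives $\|G''\|_1\le4\|E'\|_1=o(1)$.

For a two-sided filter, $\tilde h(u)=h(e^u)$ is nondecreasing with values in $[0,1]$. Its product with the indicator of an interval has variation at most $2$, so $\|(G\tilde h)'\|_1\le2$.

The quotient $\tilde h'/\tilde h$ decreases from $2\alpha n$ to zero. Hence $\|\tilde h'\|_\infty\le2\alpha n$ and $\|\tilde h''\|_1\le4\alpha n$. It follows that $\|(G\tilde h)''\|_1=o(1)$. By (10), assumption 3 holds with $\Lambda=2+o(1)$.

Proposition 1, (12) and (13) now give
$$\frac{2L^2}{\pi^2}\sum_\ell(|\kappa_\ell|-\eta)_+\le(2+o(1))\,\eta M+o(L^2).\qquad∎$$

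### 3.3 The outflow junction

**Theorem 2 (Lower bound at an outflow junction).** *For the junction (5) and fixed $0<\eta<1/2$, we have $\liminf N(\eta,R)/L>0$. For $\eta\le1/4$ this lower limit is at least $c/\eta$, with an absolute constant $c>0$.*

*Proof.* Extend $U$ to the plane as $(1-e^{-|s|})V(t)$. Given $\eta<\beta_0<1/2$, choose a real $\chi\in C_c^\infty(0,\infty)$ with
$$\int\chi=0,\qquad\|\chi\|_1=1,\qquad\beta:=\int\chi(s)e^{-s}\,ds\ge\beta_0.$$
For example, place mass $1/2$ near zero and mass $-1/2$ far away. Set
$$\nu=\int_{-L+H}^{-H}\psi_v\,dv,\qquad\mu(s,t)=\chi(s)\nu(t).$$
By Lemma 3, $\|\mu\|_1\le(2/\pi+o(1))L$ and $\int|x||\mu|\le CLRe^{-H}$.

Since $\int\chi=0$, the term $V(t)$ of $U$ does not contribute to the correlation. Thus
$$J(\xi)=-\frac1{(2\pi)^2}\,\frac{2\hat\chi(\xi_1)}{1+\xi_1^2}\,\hat\nu(\xi_2)\,\frac{2i\,e^{-\xi_2^2/2}}{\xi_2},
\qquad\Big|\int J\Big|=\Big(\frac2\pi+o(1)\Big)\beta L.$$
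This function is supported in $e^H/R\le|\xi_2|\le1$ and is bounded by $C(1+\xi_1^2)^{-1}|\xi_2|^{-1}$. So $\|J\|_1=O(L)$, and the integral of $|J|$ over a strip is $O(wL+wRe^{-H})$, which is tiny.

The restriction of $\hat\mu$ to either axis vanishes. On any other line, a dilation turns $\hat\mu(r\omega)h(r)$ into $\hat\chi(\zeta)b(\zeta)$. By (6) and $\|E\|_\infty=O(1/T)$, we have $|b|\le1$ and $|\zeta b'|\le1$ for large $L$. Since $\hat\chi$ is a Schwartz function vanishing at zero, the product is bounded in $W^{1,2}$. Assumption 3 therefore holds with a constant $\Lambda=\Lambda(\chi)$.

The domain $\Omega_R$ contains the half-disc. The one-sided version of Proposition 1 gives
$$\Big(\frac2\pi+o(1)\Big)(\beta-\eta)L\le\eta M\Lambda.$$
For $\eta\le1/4$, use a single $\chi$ with $\beta_0=1/3$. ∎

## 4 Optimal Integrated Cauchy Approximation

We repeatedly use an elementary fact: a midpoint rule with cells of length at most $h$ integrates a function $q$ with error at most $h\operatorname{Var}q$.

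### 4.1 Poisson smoothing

Let $P(x)=(2\pi)^{-1}(1+|x|^2)^{-3/2}$, so that $\hat P=e^{-|\xi|}$. Its marginals are standard Cauchy densities. For $|\omega|=1$ it follows that
$$P*\operatorname{sgn}(\omega\cdot x)=\tfrac2\pi\arctan(\omega\cdot x),\qquad
P*\log|\omega\cdot x|=\tfrac12\log\big(1+(\omega\cdot x)^2\big). \tag{14}$$
Write $\omega_\phi=(\cos\phi,\sin\phi)$. Let $C_0^2$ be the space of functions that vanish at infinity together with their first two derivatives. Part (b) below is a $C^2$ version of a result of van Nuland [4], and uses his angular averaging.

**Lemma 4 (Density).**

(a) *The translates of $P$ span dense subspaces of $W^{2,1}(\mathbb R^2)$ and of $C_0^2$.*

(b) *Every real function in $C_0^2$ is a limit in $C^2(\mathbb R^2)$ of finite sums of atoms. So is $K*\operatorname{sgn}(\omega\cdot x)$ for real $K\in W^{2,1}$.*

*Proof.* (a) Functions with Fourier transform in $C_c^\infty$ are dense in both spaces. Since $\hat P$ has no zeros, Wiener's lemma writes each of them as $P*q$ with $q\in L^1$. In either space, this convolution is a Bochner integral of translates of $P$.

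(b) The second assertion follows from (a) and (14). For the first, it suffices to approximate $P$. Fourier inversion in polar coordinates gives
$$P(x)=\frac1{4\pi^2}\int_0^{2\pi}q(\omega_\phi\cdot x)\,d\phi,\qquad q(y)=\frac{d^2}{dy^2}\,\tfrac12\log(1+y^2).$$
The map $\phi\mapsto\omega_\phi\cdot x$ has at most three monotone pieces. So the integrand and its $x$-derivatives up to order two have bounded variation in $\phi$, uniformly in $x$. Midpoint sums therefore converge in $C^2(\mathbb R^2)$. Finally, $q$ is a $C^2(\mathbb R)$ limit of second difference quotients of a logarithmic atom. ∎

### 4.2 Interior junctions

For $\theta=e^\tau$, define
$$k(s,t;\tau)=\frac12\log\frac{(s+\theta t)^2+1+\theta^2}{(s-\theta t)^2+1+\theta^2},\qquad
X(s,t)=\frac2{\pi^2}\int_{-\infty}^0k\,d\tau.$$
For each $\tau$, the kernel $k$ is a difference of two logarithmic atoms of width one.

Put $k^*(u)=\log\coth(|u|/2)$, which has integral $\pi^2/2$ over $\mathbb R$. By (14) and Fubini's theorem, $X=P*Y$, where
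$$Y=\frac2{\pi^2}\int_{-\infty}^0\log\Big|\frac{s+\theta t}{s-\theta t}\Big|\,d\tau
=\operatorname{sgn}(st)\,\frac2{\pi^2}\int_{-\infty}^{\log|t/s|}k^*(u)\,du.$$
Thus $Y$ is a bounded function of the angle. It is continuous off the line $s=0$, and across that line it has the jumps of $\operatorname{sgn}(st)$.

The exact constant comes from a quadrature rule whose leading error has a known sign.

**Lemma 5 (One-sided quadrature error).** *Fix $b>0$. There is a sum $Q$ of $(2/(\pi^2b)+o(1))L^2$ logarithmic atoms such that $e=Q-X$ satisfies, uniformly on $\mathbb D_R$,*
$$|\nabla e|+|D^2e|=o(1),\qquad e=\operatorname{sgn}(st)\,e_0+o(1),\qquad0\le e_0\le b.$$
*Here $e_0$ vanishes outside $\Sigma=\{|s|\ge L,\ |t|\ge L|s|\}$.*

*Proof.* For each integer $0\le n\le2L$, divide $[-n-1,-n]$ into $m_n$ equal cells, where
$$m_n=\lceil L^{3/2}\rceil\quad(n<L^{1/4}),\qquad
m_n=\Big\lceil\frac2{\pi^2b}(L-n)_++\sqrt L\Big\rceil\quad(n\ge L^{1/4}).$$
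Let $Q$ be the resulting midpoint sum for $X$. There are $L^2/(\pi^2b)+O(L^{7/4})$ nodes, each contributing two atoms. Every cell has length at most $h=L^{-1/2}$.

*Tail and derivatives.* On $\mathbb D_R$, the kernel and its derivatives up to order two are $O(R\theta)$. The omitted range of $\tau$ therefore contributes $O(1/R)$.

For $\theta\le1$, the first and second derivatives of $k$ in $(s,t)$ are uniformly bounded rational functions of $\theta$ of bounded degree. Their variation is thus uniformly bounded, and
$$|\nabla e|+|D^2e|=O(h). \tag{15}$$

*Values.* Fix $(s,t)\in\mathbb D_R$, and put
$$q=\frac{st}{\sqrt{(1+s^2)(1+t^2)}},\qquad \tau_0=\frac12\log\frac{1+s^2}{1+t^2}.$$
Expanding the squares gives $k=\operatorname{artanh}\big(q/\cosh(\tau-\tau_0)\big)$. So $k$ has the sign of $st$, and $|k|$ is monotone on each side of $\tau_0$ and at most $k^*(\tau-\tau_0)$. The triangle inequality also gives
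$$|k|\le\log\big(1+2\min(|s|,\theta|t|)\big). \tag{16}$$

Call one cell containing $\tau_0$ *special*, if there is such a cell. On every other cell, monotonicity bounds the modulus of the midpoint term by twice the integral of $|k|$.

Consider the cells meeting $[\tau_0-\sqrt h,\tau_0+\sqrt h]$. Apart from the special midpoint term, they contribute $O\big(\int_{|u|\le2\sqrt h}k^*\big)=o(1)$ to both the sum and the integral. The quadrature error on the remaining cells is $O(h\,k^*(\sqrt h))=o(1)$.

Hence $e$ equals the special midpoint term, or zero if there is none, up to $o(1)$. This term has the sign of $st$. If its cell lies in $[-n-1,-n]$, then (16) bounds its modulus by
$$\frac2{\pi^2}\,\frac{(L-n)_++\log3}{m_n}\le b+o(1).$$
The term is $o(1)$ if $n<L^{1/4}$. By (16) it is also $o(1)$ if $|s|<L$. In the remaining case $\tau_0\le-L^{1/4}$ and $|s|\ge L$, so $(s,t)\in\Sigma$ for large $L$. ∎

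Call a fixed function $v$ *negligible* if, for every $\gamma>0$, it can be approximated within $\gamma$ in $C^2(\mathbb D_R)$ by a constant and $o(L^2)$ atoms. Negligible functions form a translation-invariant vector space, closed under limits in $C^2(\mathbb R^2)$. Write $X_\ell=X(s_\ell,t_\ell)$, and define $Y_\ell$ and $\Sigma_\ell$ likewise.

**Lemma 6 (Reduction to the jumps).** *For every junction (4), the function $F*K-\sum_\ell\kappa_\ell X_\ell$ is negligible.*

*Proof.* First let $f$ be a trigonometric polynomial. The Fourier coefficients of $\operatorname{sgn}\cos\phi$ at odd frequencies, and those of $\log|\cos\phi|$ at even frequencies, are nonzero. Therefore
$$F(x)=c+\int_0^{2\pi}\big(A(\phi)\operatorname{sgn}(\omega_\phi\cdot x)+B(\phi)\log|\omega_\phi\cdot x|\big)\,d\phi$$
for trigonometric polynomials $A,B$ with $\int B=0$.

After convolution with $P$, the integrand is one atom for each $\phi$. On $\mathbb D_R$, it and its derivatives up to order two have variation $O(L)$ in $\phi$. A rule with $\lceil L^{3/2}\rceil$ nodes shows that $F*P$ is negligible. By uniform approximation, this holds for every continuous $f$.

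In general, $F-\sum_\ell(a_\ell\operatorname{sgn}s_\ell+\kappa_\ell Y_\ell)$ agrees almost everywhere with a continuous function of the angle. Together with (14), this proves the lemma for $K=P$.

Next, use the rule of Lemma 5 with $m_n=\lceil\sqrt L\rceil$ for all $n$. It has $O(L^{3/2})$ atoms and still satisfies (15). Apply it on $\mathbb D_{2R}$. For fixed $y$, the mean value theorem gives $e(\cdot-y)-e=o(1)$ in $C^2(\mathbb D_R)$. So $X_\ell(\cdot-y)-X_\ell$ is negligible.

It follows that $F*K-(\int K)\sum_\ell\kappa_\ell X_\ell$ is negligible whenever $K$ is a finite combination of translates of $P$. Lemma 4(a) completes the proof. ∎

**Theorem 3 (Exact complexity of interior junctions).** *For the junction (4) and every fixed $\eta>0$,*
$$\boxed{\ \lim_{R\to\infty}\frac{N(\eta,R)}{\log^2R}=\lim_{R\to\infty}\frac{N^{\rm IC}(\eta,R)}{\log^2R}=\frac1{\pi^2}\sum_\ell\Big(\frac{|\kappa_\ell|}\eta-1\Big)_+ .\ }$$

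*Proof.* By Theorem 1, only the upper bound for $N^{\rm IC}$ remains. Fix $0<\eta'<\eta$ and put $\gamma=(\eta-\eta')/3$. Let $\kappa_\ell^*$ be the point of $[-\eta',\eta']$ nearest to $\kappa_\ell$, and put $\kappa'_\ell=\kappa_\ell-\kappa^*_\ell$.

Choose a function $F^*$ of the angle that is continuous off the lines $s_\ell=0$, satisfies $|F^*|\le\eta'$, and equals $\kappa^*_\ell\operatorname{sgn}(s_\ell t_\ell)$ in a fixed double sector about the $\ell$th line. Put $U^*=F^**\lambda^{-2}P(\cdot/\lambda)$. Then $|U^*|\le\eta'$, and for a large fixed $\lambda$,
$$\sup|\nabla U^*|+\sup|D^2U^*|\le\gamma.$$

Lemma 6, applied to $U$ and to $U^*$, shows that $U-U^*-\sum_\ell\kappa'_\ell X_\ell$ is negligible. Approximate it within $\gamma$ by a function $g_0$ with $o(L^2)$ atoms. For each $\kappa'_\ell\ne0$, take $Q_\ell=X_\ell+e_\ell$ from Lemma 5 with $b=2\eta'/|\kappa'_\ell|$. Set $g=g_0+\sum_\ell\kappa'_\ell Q_\ell$. Then
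$$\|U-g\|_{C^2(\mathbb D_R)}\le\sup_{\mathbb D_R}\Big|U^*-\sum_\ell\kappa'_\ell e_\ell\Big|+2\gamma+o(1).$$

The sets $\Sigma_\ell$ with $\kappa'_\ell\ne0$ are disjoint for large $L$. Outside them, the expression under the supremum is at most $\eta'+o(1)$.

On such a set $\Sigma_\ell$, the function $F^*$ is constant on the open disc of radius $L$ about each point, once $L$ is large. Hence $U^*=\eta'\operatorname{sgn}(\kappa_\ell s_\ell t_\ell)+o(1)$ there. Up to $o(1)$, the term $\kappa'_\ell e_\ell$ has this same sign and has modulus at most $2\eta'$. The difference is again at most $\eta'+o(1)$ in modulus.

So $\|U-g\|_{C^2(\mathbb D_R)}\le\eta$ for large $R$. The number of atoms is $\pi^{-2}L^2\sum_\ell|\kappa'_\ell|/\eta'+o(L^2)$. Let $\eta'\uparrow\eta$. ∎

**Remark 1.** For each $\eta'$, all but $o(L^2)$ of the atoms in this construction are purely logarithmic and have physical width exactly $\delta$. The leading term is carried by the logarithmic component of (2).

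**Corollary 1 (Thickness-uniform junctions).** *Let $f$ in (4) be piecewise constant. Then $N^{\rm IC}(\eta,R)$ is bounded in $R$ for every $\eta>0$ if and only if all $\kappa_\ell$ vanish. The same holds for $N$.*

*Proof.* If all $\kappa_\ell$ vanish, then $F=c+\sum_\ell a_\ell\operatorname{sgn}s_\ell$ almost everywhere, and Lemma 4(b) applies. Otherwise apply Theorem 1 with $\eta<\max_\ell|\kappa_\ell|$. ∎

**Corollary 2 (Two crossing layers).** *Let the target on the unit disc be $\tanh(x_1/\delta)\tanh(x_2/\delta)$, or the first function in (3) with $\delta=\sqrt\varepsilon$. If $M/\log^2(1/\delta)\to m\in(0,\infty)$, the best uniform errors from $\mathcal R_M$ and from $\mathcal V^{\rm IC}_M$ both tend to*
$$\frac1{1+\pi^2m/2}.$$

*Proof.* Both targets have $F=\operatorname{sgn}(x_1x_2)$, so there are two lines with $|\kappa_\ell|=1$. Invert the strictly decreasing relation $m=2\pi^{-2}(1/\eta-1)$ given by Theorem 3. ∎

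### 4.3 The outflow junction

**Theorem 4 (Sharp order at an outflow junction).** *For the junction (5) there are absolute constants $c,C>0$ such that*
$$\frac c\eta\log R\le N(\eta,R)\le N^{\rm IC}(\eta,R)\le\frac C\eta\log R$$
*for $0<\eta\le1/4$ and $R\ge R_0(\eta)$. Both complexities have order $\log R$ for every fixed $0<\eta<1/2$. For $\eta\ge1/2$ we have $N(\eta,R)\le1$.*

*Proof.* The ridge function $V(t)/2$ has uniform error at most $1/2$. By Theorem 2, it remains to prove $N^{\rm IC}\le CL/\eta+O_\eta(1)$.

*Expansion of the outflow profile.* Let $\Phi$ be a real Schwartz function equal to $e^{-s}$ for $s\ge0$. The function $\Phi(\tan(\phi/2))$ is smooth and periodic, and it vanishes at $\phi=\pi$. Its Fourier series gives
$$\Phi=\operatorname{Re}\sum_{n\ge1}B_n,\qquad B_n(s)=c_n\Big[\Big(\frac{1+is}{1-is}\Big)^n-(-1)^n\Big],$$
where $c_n$ decays faster than every power of $n$. The derivatives of $\arctan s$ are bounded and integrable, so
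$$\|B_n^{(j)}\|_\infty+\|B_n^{(j+1)}\|_1\le C|c_n|n^3\qquad(j=0,1,2). \tag{17}$$
Truncate the series at some $n_0(\eta)$, changing $\Phi(s)V(t)$ by at most $\eta/4$ in $C^2(\mathbb R^2)$.

Each $B_n$ is a polynomial of degree at most $n$ in $(1-is)^{-1}$, without constant term. This has two consequences.

First, $B_n(s)=\int_0^\infty b_n(\xi)e^{i\xi s}\,d\xi$, where $b_n$ is a polynomial times $e^{-\xi}$.

Second, $B_n$ is a combination of the first $n$ derivatives of $\log(s+i)$. Replace these by forward difference quotients on $n+1$ points. The real part of a complex multiple of $\log(s+i)$ is one atom plus a constant. So the real part of any complex multiple of $B_n$ is a $C^2(\mathbb R)$ limit of sums of $n+1$ atoms and a constant.

*Ridge representation.* With $\theta=e^\tau$ and $\operatorname{Si}(y)=\int_0^y\frac{\sin u}{u}\,du$, put
$$G_n(s,t)=\frac1{\pi i}\int_{-\infty}^0\big[B_n(s+\theta t)-B_n(s-\theta t)\big]\,d\tau
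=\frac2\pi\int_0^\infty b_n(\xi)e^{i\xi s}\operatorname{Si}(\xi t)\,d\xi.$$
Every derivative of order at most two of $G_n-B_n(s)V(t)$ is the Fourier integral of an $L^1(d\xi)$ function. That function depends continuously on $t$ in $L^1$, and it tends to zero in $L^1$ as $|t|\to\infty$ by dominated convergence. The Riemann–Lebesgue lemma gives $G_n-B_nV\in C_0^2$.

By Lemma 4(b), the function $V+\operatorname{Re}\sum_{n\le n_0}(G_n-B_nV)$ can be approximated within $\eta/4$ by $O_\eta(1)$ atoms. Since $U=V-\Phi V$ on $\Omega_R$, it remains to approximate $\operatorname{Re}\sum_{n\le n_0}G_n$.

*Quadrature.* For $|t|\le R$, the range $\tau<-2L$ contributes $O_\eta(1/R)$ in $C^2$. On $[-2L,0]$, apply the midpoint rule to $G_n$ with $\lceil2L/(c_0\eta n^3)\rceil$ nodes, where $c_0>0$ is a small absolute constant.

The arguments $s\pm\theta t$ are monotone in $\tau$. By (17), the integrand and its derivatives up to order two have variation at most $C|c_n|n^3$. The total quadrature error is therefore at most $Cc_0\eta\sum_{n\ge1}|c_n|n^6\le\eta/4$.

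Each node costs $2(n+1)$ atoms, with an arbitrarily small additional error. The total number is at most
$$\sum_{n\le n_0}2(n+1)\Big\lceil\frac{2L}{c_0\eta n^3}\Big\rceil+O_\eta(1)\le\frac{CL}\eta+O_\eta(1).\qquad∎$$

Table 1 collects some cases. Each entry applies to both $N$ and $N^{\rm IC}$.

**Table 1.** Number of terms at fixed tolerance $\eta$ as $L=\log(1/\delta)\to\infty$.

| Layer structure | Range of $\eta$ | Number of terms |
|---|---|---|
| Sum of smoothed straight steps | $\eta>0$ | $O_\eta(1)$ |
| Outflow junction (5) | $\eta\le1/4$ | $\Theta(L/\eta)$ |
| Smoothed indicator of a sector with opening in $(0,\pi)$ | $\eta<1/4$ | $\sim\frac2{\pi^2}\big(\frac1{4\eta}-1\big)L^2$ |
| $\tanh(x_1/\delta)\tanh(x_2/\delta)$ | $\eta<1$ | $\sim\frac2{\pi^2}\big(\frac1\eta-1\big)L^2$ |

## 5 Conclusion

The thickness-independent complexity proved in [1] for separated layer patches does not extend to uniform approximation of general layer junctions, for any locally bounded Borel activation. At an interior junction with some $|\kappa_\ell|>\eta$, the cost grows like $\log^2(1/\delta)$, and integrated Cauchy atoms attain the best possible leading constant. At the outflow junction (5) they attain the best possible order, $\eta^{-1}\log(1/\delta)$ for $\eta\le1/4$.

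These are best-approximation results for straight layers in the plane, in maximum norms, with $\eta$ fixed before $\delta\to0$. They do not address training, curved layers or integral norms. The leading constant at the outflow junction remains undetermined.
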